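\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}
\newcommand{\Op}{O_{\prec}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}

\begin{document}

\begin{center}
{\Large\bf The price of heteroskedasticity-robust inference in the general analysis of covariance model: a sharp power bound and an exact wild bootstrap test that attains it}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Heteroskedasticity-robust tests usually lose power against the analysis of covariance (ANCOVA) F test when the classical assumptions hold. We determine how much of this loss is unavoidable. Let $h_1,\dots,h_N$ be the partial leverages of a hypothesis of rank $q$. To second order, no test that keeps its level under subject-specific variances has greater average power than an F test with $q^2/\sum_i h_i^2$ denominator degrees of freedom. Robustness therefore costs $\frac12\chi^2_{q,1-\alpha}\,\mathrm{CV}^2$ additional subjects, where CV is the coefficient of variation of the $h_i$. We construct a wild bootstrap test that attains this bound. It has level $\alpha$ at every sample size for all independent symmetric errors, in the presence of covariates and without moment conditions, and it is asymptotically valid for skewed errors. We also find the second-order power of the usual wild bootstrap of White's Wald statistic. That test is optimal for $q=1$, but in general retains only the fraction $(q+2)/(3q)$ of the attainable degrees of freedom. With many small groups, the same leverage sum determines a first-order loss.

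\medskip
\noindent\textbf{Keywords}\\
Analysis of covariance, Deficiency, Exact test, Heteroskedasticity, Power envelope, Wild bootstrap

\section{Introduction}

\subsection{The F test and the cost of giving up its assumptions}

Suppose that several small groups are to be compared after adjustment for baseline covariates. For normal errors with a common variance, the F test maximizes the power averaged over all alternatives with a given noncentrality. If the variances differ, it can miss its level badly. Zimmermann, Pauly and Bathke (2017) therefore proposed calibrating the Wald statistic of White (1980) by a Rademacher wild bootstrap, and proved asymptotic validity for subject-specific error distributions. In their simulations of a homoskedastic two-group design, this test fell short of the power of the F test by up to six or seven percentage points.

Anyone planning a small study will want to know whether such a loss is a defect of the particular test or the cost of robustness itself. First-order theory cannot decide, since both tests have the same limiting power. The appropriate measure is the deficiency of Hodges and Lehmann (1970), that is, the number of additional subjects needed to match the F test.

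\subsection{The level and the power of robust tests}

Most refined results on robust tests concern their level. The Rademacher bootstrap with null residuals is exact for symmetric errors if there are no nuisance coefficients (Davidson and Flachaire, 2008). With nuisance coefficients, wild bootstrap tests can have size one in some designs (P\"otscher and Preinerstorfer, 2023). Expansions of null rejection probabilities are studied by Djogbenou, MacKinnon and Nielsen (2019) and Gafarov and Ura (2026).

The closest work on power is that of Rothenberg (1988), who derived second-order power functions of particular robust tests of one coefficient. Kauermann and Carroll (2001) related the variability of White's estimator to the kurtosis of the design. Higher-order optimality has been studied in the two-sample problem with two unknown variances (Pfanzagl, 1974). Without nuisance coefficients, most powerful tests of symmetry are sign-change tests (Lehmann and Stein, 1949), and in the one-sample problem the sign-change test has deficiency zero relative to Student's test (Albers, Bickel and van Zwet, 1976). We know of no sharp second-order bound over all robust tests of a general linear hypothesis, and of no exact test with covariates that has been shown to attain one.

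\subsection{Objectives}

We have three aims. The first is to bound the power of every robust test (Theorem 1). The second is to attain the bound with a test whose level is guaranteed in finite samples (Theorem 2). The third is to determine how far the customary wild bootstrap falls below it (Theorem 3). Section 4 converts these results into numbers of subjects, and Section 5 treats many small groups. All proofs are collected in the Appendix.

\section{A power bound for all heteroskedasticity-robust tests}

Consider the model $Y=X\beta+\eps$, where $X$ is a fixed $N\times k$ matrix of rank $k<N$, and a hypothesis $H_0:H\beta=0$ of rank $q$. In the ANCOVA, $X$ consists of group indicators and covariates, and $H$ may describe any effect in a one-way, crossed or nested layout.

Let the columns of $Z$ be an orthonormal basis of $\{X\beta:H\beta=0\}$. Let the $q$ columns of $U$ complete it to an orthonormal basis of the column space of $X$. After reparametrization, we may assume $X=(U,Z)$. Denote the rows of $X,U,Z$ by $x_i',u_i',z_i'$, and put
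\[
h_i=|u_i|^2,\qquad \eta=\max_i|x_i|^2,\qquad \nu^*=\frac{q^2}{\sum_i h_i^2}.
\]
Thus $h_i$ is the leverage of subject $i$ in the full model minus its leverage in the null model, and $\eta$ is the largest leverage, which we assume to be below one. Since $\sum_i h_i=q$, we have $\nu^*\le N$.

Power is evaluated in the classical model, at
\[
P_{\lambda,\omega}=N(\sqrt\lambda\,U\omega,\,I_N),\qquad \omega\in\mathbb R^q,\quad|\omega|=1,
\]
and $P_0=N(0,I_N)$. Other values of the error variance and of the nuisance coefficients reduce to these by rescaling and translation. For a possibly randomized test $\psi$, let $\bar E_\lambda\psi$ be its power averaged over uniformly distributed $\omega$.

Let $g_\lambda$ and $\bar G_\lambda$ be the density and the survival function of the noncentral $\chi^2_q(\lambda)$ distribution. With $c=\chi^2_{q,1-\alpha}$, define
\[
\Pi(\lambda)=\bar G_\lambda(c),\qquad K(\lambda)=\tfrac12c\lambda\Pi'(\lambda),\qquad \Lambda=g_\lambda/g_0 .
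\]
Here $\Pi$ is the power when the variance is known. An F test with $\nu$ denominator degrees of freedom has power
\begin{equation}\label{F}
\Pi(\lambda)-K(\lambda)/\nu+O(\nu^{-3/2});
\end{equation}
see the proof of Lemma 3.

In Theorems 1--3 we fix $k$, $\alpha\in(0,1)$ and $\lambda_0>1$. Remainders $O(\eta^{10/9})$ are uniform over $N$, all designs with sufficiently small $\eta$, $\lambda\in[1/\lambda_0,\lambda_0]$, $\omega$, and the tests concerned. All constants depend only on $k,\alpha,\lambda_0$.

\begin{thm}
Let $\tau=2c\Lambda'(c)/\{q\Lambda(c)\}$, and let $P_{\rm het}$ be the null distribution under which the $Y_i$ are independent $N(0,1/(1-\tau h_i))$. Every test $\psi$ satisfies
\[
\bar E_\lambda\psi\le\Pi(\lambda)-\frac{K(\lambda)}{\nu^*}+\Lambda(c)\,(E_{\rm het}\psi-\alpha)+O(\eta^{10/9}).
\]
In particular, if $\psi$ has level $\alpha$ for independent normal errors with unknown variances, then its average power, and hence its smallest power over $\omega$, is at most $\Pi(\lambda)-K(\lambda)/\nu^*+O(\eta^{10/9})$.
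\end{thm}

\subsection{Interpretation of the bound}

\begin{enumerate}
\item The test need not be invariant, unbiased or based on least squares, and it may depend on $\lambda$. Its level matters at a single distribution, whose variances differ from one by $O(\eta)$. Any power beyond the bound is paid for by a proportional excess in level at that distribution. Bounding power through a least favourable null distribution is a classical method (Lehmann and Stein, 1948; Elliott, M\"uller and Watson, 2015).
\item If the covariates are bounded and not nearly collinear, and the groups grow at the same rate, then $\eta=O(1/N)$. The remainder is then $o(1/N)$.
\item Versions of $\nu^*$ are familiar as Satterthwaite degrees of freedom of particular statistics (Brown and Forsythe, 1974; Bell and McCaffrey, 2002). By \eqref{F} and Theorem 1, this number limits every robust test.
\item We have $\nu^*=N$ exactly when all $h_i$ are equal. This balance condition also governs the robustness of the F test to nonnormality (Atiqullah, 1962; Box and Watson, 1962; see Xia et al., 2026, for recent work on that subject).
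\end{enumerate}

\section{Wild bootstrap tests and the power bound}

For $y\in\mathbb R^N$, let $r(y)=(I-XX')y$ be the residual vector, and put
\[
S(y)=U'y,\qquad \hat V(y)=\sum_i\kappa_i\,r_i(y)^2u_iu_i'.
\]
The weights $\kappa_i\in[1,(1-\eta)^{-4}]$ are nonrandom, which covers the estimators HC0 to HC4. We consider three statistics:
\[
T=S'\hat V^{-1}S,\qquad A=\frac{q|S|^2}{\tr\hat V},\qquad
\tilde T=\begin{cases}A&\text{if }\|q\hat V/\tr\hat V-I\|\le\eta^{1/4},\\ T&\text{otherwise.}\end{cases}
\]
Here $\|\cdot\|$ is the operator norm, and an undefined statistic is set to zero. The first is White's Wald statistic. The second is of ANOVA type, as in Brown and Forsythe (1974) and Brunner, Dette and Munk (1997). The third switches between them.

Let $\Theta$ be one of these statistics, let $s$ be a vector of independent Rademacher signs, and let $\circ$ denote the componentwise product. For $e\in\mathbb R^N$, put
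\[
p_e(t)=P_s\{\Theta(s\circ e)\ge t\}.
\]
An \emph{ordinary wild bootstrap test} rejects if $p_e(\Theta(Y))\le\alpha$, where $e=v\circ r(Y)$ or $e=v\circ(I-ZZ')Y$ for nonrandom weights $v_i\in[1,(1-\eta)^{-4}]$. The test of Zimmermann et al.\ (2017) uses $\Theta=T$, the first choice of $e$, and $v_i=(1-|x_i|^2)^{-1/2}$.

To obtain an exact test, we maximize the p value over a confidence set, following Berger and Boos (1994) and Dufour (2006). For $\delta\in(0,\alpha)$, let $R^2=2\log\{2(k-q+1)/\delta\}$ and
\[
\cE(Y)=\Big\{e=Y+Zb:\ b\in\mathbb R^{k-q},\ |Z'e|^2\le R^2\sum_i|z_i|^2e_i^2\Big\}.
\]
This set always contains $(I-ZZ')Y$. The \emph{maximized wild bootstrap test} $\psi^*$ rejects if
\begin{equation}\label{exact}
\sup_{e\in\cE(Y)}p_e(\Theta(Y))\le\alpha-\delta .
\end{equation}
The next theorem shows that, for a suitable statistic, the maximization costs nothing at second order.

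\begin{thm}
Let $\Theta=A$ or $\Theta=\tilde T$, and let $\delta=\alpha\eta^2$.
\begin{enumerate}
\item[(a)] For every $N$ and every design, $\psi^*$ has level $\alpha$ whenever the errors are independent and symmetric about zero.
\item[(b)] Let $\eta\to0$. Let the errors be independent with mean zero, variances $\sigma_i^2$ and uniformly bounded absolute moments of some order greater than two. Let the smallest eigenvalue of $V_\sigma=\sum_i\sigma_i^2u_iu_i'$ be bounded away from zero. Then the null rejection probability of $\psi^*$ tends to $\alpha$. If $\Theta=\tilde T$ and $U'X\beta$ stays bounded, then $\psi^*$ agrees with White's test $1\{T>c\}$ with probability tending to one.
\item[(c)] For every direction $\omega$,
\[
E_{\lambda,\omega}\psi^*=\Pi(\lambda)-\frac{K(\lambda)}{\nu^*}+O(\eta^{10/9}).
\]
\end{enumerate}
\end{thm}

Hence the bound of Theorem 1 is sharp, both for average and for minimum power. Moreover, protection against all independent symmetric errors costs no more than protection against the single distribution $P_{\rm het}$. The conditions in (b) follow from assumptions (GA1)--(GA4) of Zimmermann et al.\ (2017), so their asymptotic guarantee is retained.

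\begin{thm}
Every ordinary wild bootstrap test $\psi$ based on $T$, $A$ or $\tilde T$ has rejection probability $\alpha+O(\eta^{10/9})$ under $P_0$ and under $P_{\rm het}$. For $A$ and $\tilde T$, its power satisfies the expansion in Theorem 2(c). For White's statistic $T$,
\[
\bar E_\lambda\psi=\Pi(\lambda)-\frac{K(\lambda)}{\nu_W}+O(\eta^{10/9}),\qquad \nu_W=\frac{q+2}{3q}\,\nu^*.
\]
\end{thm}

The bootstrap of White's statistic is thus second-order optimal for a single contrast, and suboptimal for every hypothesis of higher rank. In the one-way layout, $\nu_W$ agrees to leading order with the degrees of freedom of Welch (1951) at equal variances.

\section{The price in numbers of subjects}

Consider designs with $\eta=O(1/N)$ and $N/\nu^*\to1+\mathrm{CV}^2$, so that CV is the limiting coefficient of variation of the $h_i$. Suppose that $d$ additional subjects multiply the noncentrality by $1+d/N$. A test with power $\Pi-K/\nu+o(1/N)$ then reaches
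\[
\Pi(\lambda)+\frac{\lambda\Pi'(\lambda)}N\Big(d-\frac{cN}{2\nu}\Big)+o(1/N).
\]
We equate this with the power $\Pi(\lambda)-K(\lambda)/N+o(1/N)$ of the F test. The smallest deficiency of a robust test, and the deficiency of the bootstrap of White's statistic, are therefore
\begin{equation}\label{def}
d^*=\frac c2\,\mathrm{CV}^2,\qquad d_W=\frac c2\Big\{\frac{3q}{q+2}(1+\mathrm{CV}^2)-1\Big\}.
\end{equation}
Neither depends on $\lambda$. For $a$ groups with proportions $\pi_j$ and asymptotically equal covariate means,
\[
1+\mathrm{CV}^2=(a-1)^{-2}\sum_j(1-\pi_j)^2/\pi_j .
\]
The following table evaluates \eqref{def} for the hypothesis of equal adjusted means at $\alpha=0.05$.

\begin{center}
\begin{tabular}{lrrrr}
\hline
Allocation&$q$&$\mathrm{CV}^2$&$d^*$&$d_W$\\ \hline
1:1&1&0&0&0\\
1:2&1&0.50&1.0&1.0\\
1:8&1&6.13&11.8&11.8\\
Four equal groups&3&0&0&3.1\\
5:10:20:25&3&0.82&3.2&8.9\\
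Ten equal groups&9&0&0&12.3\\ \hline
\end{tabular}
\end{center}

Covariate imbalance creates a cost even for equal group sizes. Take the two fixed covariates of Zimmermann et al.\ (2017), assigned in order to two equal groups. Index the subjects of each group by $t\in[-1,1]$. The covariates are then $(-5+5t,\;2.5-2.5t)$ in the first group and $(5+5t,\;-1.5-0.5t)$ in the second. In the limit, $U$ is proportional to $1+4.5t$ and $-1+1.5t$, respectively. This gives $\mathrm{CV}^2=1.88$ and $d^*=d_W=3.6$.

At $N=30$, the leading term corresponds to a maximal power loss of about five percentage points. We do not control the remainder at this sample size, but the calculation suggests that most of the loss they observed is unavoidable.

\section{Many small groups}

If the number of groups grows while their sizes do not, the price appears at first order. Asymptotically valid tests for this situation are given by Akritas and Papadatos (2004) and Anatolyev and S{\o}lvsten (2023). Let $z_\alpha=\Phi^{-1}(1-\alpha)$ and $\eta_0=\max_i|z_i|^2$.

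\begin{thm}
Let $k-q$ be fixed. Suppose that $q\to\infty$, $\eta_0\to0$, $q/N\to\rho_0$, $q^{-1}\sum_ih_i^2\to\rho<1$ and $\lambda/\sqrt{2q}\to\vartheta\in(0,\infty)$. Then the power of the F test tends to $\Phi(\vartheta\sqrt{1-\rho_0}-z_\alpha)$. Every sequence of tests of level $\alpha$ for independent normal errors with unknown variances satisfies
\[
\limsup\bar E_\lambda\psi\le\Phi(\vartheta\sqrt{1-\rho}-z_\alpha).
\]
The test \eqref{exact} with $\Theta=|S|^2$ and $\delta=\alpha\min(1/2,\,1/q+\eta_0)$ attains this limit, and has level $\alpha$ for all independent symmetric errors.
\end{thm}

In a one-way ANCOVA with a fixed number of covariates, $1/\rho_0$ is the limiting arithmetic mean of the group sizes and $1/\rho$ is their limiting harmonic mean.

\section{Concluding remarks}

The second-order cost of robustness depends on the design only through the partial leverages, so it can be computed before any outcome is observed. It vanishes when they are equal. The additional loss $d_W-d^*$ of the customary procedure can be removed by changing the statistic, and $\tilde T$ does so without altering the limiting power of White's test under heteroskedasticity.

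Several limitations should be noted. Our optimality statements concern power under homoskedastic normal errors or, after rescaling the observations, under variances proportional to prespecified weights. The expansions refer to the full bootstrap distribution, and their constants are not explicit. The maximization in \eqref{exact} requires additional computation and may be conservative in very small samples. Finally, for skewed errors we have shown only that the level tends to $\alpha$. Whether a level of $\alpha+o(1/N)$ under skewness costs further subjects remains open.

\appendix
\section{Proofs}

\subsection{Three lemmas}

In this subsection, $\eps\sim N(0,I_N)$, $\eta$ is small, and $\ell=\log(1/\eta)$. A quantity is \emph{negligible} if it is $O(\eta^j)$ for every $j$. An example is $e^{-c_1\ell^2}$ with $c_1>0$. An event is \emph{typical} if its complement has negligible probability. We write $\xi\prec\zeta$, or $\xi=\Op(\zeta)$, if $\{|\xi|\le\eta^{-\iota}\zeta\}$ is typical for every $\iota>0$. This notation absorbs powers of $\ell$. By the equivalence of Gaussian moments, a polynomial $\xi$ of degree at most two in $\eps$ satisfies $\xi\prec(E\xi^2)^{1/2}$.

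Fix weights $v$ as in Section 3, and let
\[
\mathcal N=\{v\circ(\eps+Xb):|b|\le\ell\},\qquad \mathcal I=[c/2,2c].
\]
The first lemma says that estimating the errors changes the bootstrap distribution by much less than $\eta$.

\begin{lem}
For $\Theta\in\{T,A,\tilde T\}$:
\begin{enumerate}
\item[(i)] $\sup_{e\in\mathcal N}\sup_{t\in\mathcal I}|p_e(t)-p_\eps(t)|\prec\eta^{9/8}$;
\item[(ii)] $\sup_{t\in\mathcal I}|p_\eps(t)-\bar G_0(t)|\prec\eta^{3/4}$;
\item[(iii)] the largest jump of $p_\eps$ in the interior of $\mathcal I$ is $\Op(\eta^{9/8})$.
\end{enumerate}
\end{lem}

\begin{proof}
Both $T$ and $A$ have the form $S'\cL(\hat V)^{-1}S$, with $\cL(V)=V$ or $\cL(V)=(\tr V/q)I$. In each case $\cL$ is linear, fixes $I$ and preserves traces. We treat $\tilde T$ at the end. All estimates are uniform in $e\in\mathcal N\cup\{\eps\}$ and $t\in\mathcal I$. Put $\zeta=\eta^{3/4}$.

\emph{Step 1: Reduction to bounded dimension.}
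For $j,l\le q$, let $D_{jl}=\diag(\kappa_iu_{ij}u_{il})$, so that $\|D_{jl}\|\le2\eta$. With $\theta=X'y$,
\begin{equation}\label{Vhat}
\hat V(y)_{jl}=y'D_{jl}y-\theta'X'D_{jl}X\theta-2y'(I-XX')D_{jl}X\theta .
\end{equation}
Place the matrices $(I-XX')D_{jl}X$ side by side to form $B$. Then $\|B\|\le C\eta$, and each row of $B$ has norm at most $C\eta^{3/2}$. Let $W_1$ consist of the left singular vectors of $B$ with singular value at least $\eta^{9/8}$. These vectors are orthogonal to the columns of $X$, and their entries are at most $C\eta^{3/2-9/8}$ in absolute value.

Hence $W=(U,Z,W_1)$ has a bounded number $m$ of orthonormal columns, and its rows satisfy $|w_i|^2\le C\zeta$. The matrix $B_1=(I-W_1W_1')B$ has norm at most $\eta^{9/8}$. By \eqref{Vhat},
\begin{equation}\label{red}
\hat V(y)=V(y)+Q(W'y)+O(|X'y|\,|B_1'y|),\qquad V(y)=\sum_i\kappa_iy_i^2u_iu_i',
\end{equation}
where $Q$ is a nonrandom matrix-valued quadratic form with coefficients $O(\eta)$. Note that $V(s\circ e)=V(e)$.

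\emph{Step 2: Weighted sums.}
Let $M(e)=\sum_ie_i^2w_iw_i'$ be the covariance matrix of $W'(s\circ e)$ given $e$. A subscript $11$ denotes the upper left $q\times q$ block. Computing variances gives
\[
M(\eps)-I\prec\zeta^{1/2},\qquad M_{11}(\eps)-I\prec\eta^{1/2}.
\]
For $e\in\mathcal N$,
\[
e_i^2-\eps_i^2=(v_i^2-1)(\eps_i+x_i'b)^2+2\eps_ix_i'b+(x_i'b)^2 .
\]
The entries of $\sum_i\eps_ix_{ij}w_iw_i'$ have variance $O(\zeta^2)$, and those in the upper left block have variance $O(\eta^2)$. Since $\sum_i(x_i'b)^2\le\ell^2$, it follows that
\[
M(e)-M(\eps)\prec\zeta,\qquad M_{11}(e)-M_{11}(\eps)\prec\eta .
\]
From $|e_i-\eps_i|\le C\eta|\eps_i|+C\eta^{1/2}\ell$ we obtain $\sum_i|w_i|^2|e_i^2-\eps_i^2|\prec\eta^{1/2}$. As $\kappa_i=1+O(\eta)$, this yields
\begin{equation}\label{VM}
V(\eps)=M_{11}(\eps)+\Op(\eta),\qquad V(e)-V(\eps)=M_{11}(e)-M_{11}(\eps)+\Op(\eta^{3/2}).
\end{equation}
Finally, $\sum_iE|w_i\eps_i|^{2j}\le C_j\zeta^{j-1}$ for every $j$. Markov's inequality gives $\max_i|w_i|^2e_i^2\prec\zeta$.

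\emph{Step 3: A smoothed bootstrap density.}
Let $G\sim N(0,I_m)$ be independent of $s$ and $\eps$. Given $e$, the vector $W'(s\circ e)+\eta^2G$ has a density $f_e$, with Fourier transform
\[
\hat f_e(\xi)=e^{-\eta^4|\xi|^2/2}\prod_i\cos(\xi'w_ie_i).
\]
As in Klartag and Sodin (2012), the randomness of the coefficients takes the place of Cram\'er's condition. The product is bounded in absolute value by $e^{-\Psi/2}$, where $\Psi=\sum_i\sin^2(\xi'w_ie_i)$. For fixed $\xi$ and $b$, the summands of $\Psi$ are independent and lie in $[0,1]$. For all real $x,y$, we have $E\sin^2\{x(\eps_1+y)\}\ge(1-e^{-2x^2})/2$. Thus, for $|\xi|\ge\ell$,
\[
E\Psi\ge c_1\sum_i\min\{1,(\xi'w_i)^2\}\ge c_2\min(|\xi|^2,\zeta^{-1})\ge c_2\ell^2 .
\]
By Chernoff's inequality, $\Psi\ge c_2\ell^2/2$ except with probability $e^{-c_2\ell^2/8}$.

Apply this on a net of mesh $\eta^4$ in $\{\ell\le|\xi|\le\eta^{-3},\,|b|\le\ell\}$, whose size is polynomial in $1/\eta$. On the typical event $\sup_e\tr M(e)\le m+1$, the function $\sqrt\Psi$ is $C\eta^{-3}$-Lipschitz in $(\xi,b)$. So the integral of $|\hat f_e|$ over $\ell\le|\xi|\le\eta^{-3}$ is typically negligible, simultaneously for all $e$. For $|\xi|>\eta^{-3}$, the Gaussian factor gives the same conclusion.

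For $|\xi|\le\ell$, Step 2 gives
\[
\log\hat f_e(\xi)=-\tfrac12\xi'M(e)\xi-\tfrac1{12}\sum_i(\xi'w_i)^4e_i^4+\Op(\zeta^2).
\]
The quartic term is $\Op(\zeta)$, and it changes by $\Op(\zeta\eta^{1/2})$ when $e$ is replaced by $\eps$. Let $\phi$ be the standard normal density on $\mathbb R^m$, and put $\phi_\Delta(x)=\frac12(x'\Delta x-\tr\Delta)\phi(x)$. The Fourier transform of $\phi_\Delta$ is $-\frac12\xi'\Delta\xi\,e^{-|\xi|^2/2}$. Fourier inversion now yields, in the supremum norm,
\begin{equation}\label{dens}
f_\eps=\phi+\phi_{M(\eps)-I}+\Op(\zeta),\qquad f_e-f_\eps=\phi_{M(e)-M(\eps)}+\Op(\zeta^{3/2}).
\end{equation}

\emph{Step 4: The bootstrap rejection region.}
Let $\bar x$ denote the first $q$ coordinates of $x\in\mathbb R^m$. For symmetric $V$ with $V-I\prec\eta^{1/2}$, put
\[
\Theta_V(x)=\bar x'\cL(V+Q(x))^{-1}\bar x,\qquad \cR(V)=\{x:|x|\le2\ell,\ \Theta_V(x)\ge t\}.
\]
On $|x|\le3\ell$, the function $\Theta_V(x)-|\bar x|^2$ and its gradient are $\Op(\eta^{1/2})$. So the radial derivative of $\Theta_V$ in $\bar x$ is bounded away from zero where $c/4\le|\bar x|^2\le4c$. Polar coordinates give
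\begin{equation}\label{shell}
\operatorname{vol}\{|x|\le3\ell:\ |\Theta_V(x)-t|\le d\}\le Cd\,\ell^m,\qquad 0\le d\le c/8 .
\end{equation}

If $b_i'$ are the rows of $B_1$, then $\sum_i|b_i|^2e_i^2\prec\eta^{9/4}$. By Hoeffding's inequality, outside a set of $(s,G)$ of negligible probability we have $|W'(s\circ e)|\le\ell$, $|G|\le\ell$ and $|B_1'(s\circ e)|\prec\eta^{9/8}$. There, \eqref{red} gives
\[
\Theta(s\circ e)=\Theta_{V(e)}\big(W'(s\circ e)+\eta^2G\big)+\Op(\eta^{9/8}).
\]
Since $f_e$ is bounded, \eqref{shell} implies
\begin{equation}\label{pe}
p_e(t)=\int_{\cR(V(e))}f_e+\Op(\eta^{9/8}).
\end{equation}
The integral is continuous in $t$, which proves (iii).

\emph{Step 5: Cancellation of the first-order terms.}
Let $\mu(t)=(2q)^{-1}\int_{|\bar x|^2\ge t}(|\bar x|^2-q)\phi$. By symmetry, the integral of $\phi_\Delta$ over $\{|\bar x|^2\ge t\}$ is $\mu(t)\tr\Delta_{11}$. Within the ball of radius $2\ell$, this set differs from $\cR(V)$ by a set of volume $\Op(\eta^{1/2})$. Hence
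\begin{equation}\label{one}
\int_{\cR(V)}\phi_\Delta=\mu(t)\tr\Delta_{11}+\Op(\|\Delta\|\eta^{1/2}).
\end{equation}

Next, let $\Gamma\prec\eta^{1/2}$ be a symmetric $q\times q$ matrix, and obtain $x^\Gamma$ from $x$ by multiplying $\bar x$ by $I-\cL(\Gamma)/2$. On $|x|\le2\ell$, both $\Theta_{V+\Gamma}(x)$ and $\Theta_V(x^\Gamma)$ equal
\[
\Theta_V(x)-\bar x'\cL(\Gamma)\bar x+\Op(\|\Gamma\|\eta^{1/2}).
\]
If $x$ has density $\phi$, then $x^\Gamma$ has density $\phi-\phi_{\cL(\Gamma)}$ up to $O(\|\Gamma\|^2)$ in $L^1$, where $\cL(\Gamma)$ is padded with zeros. Using \eqref{shell}, \eqref{one} and $\tr\cL(\Gamma)=\tr\Gamma$, we get
\begin{equation}\label{two}
\int_{\cR(V+\Gamma)}\phi-\int_{\cR(V)}\phi=-\mu(t)\tr\Gamma+\Op(\|\Gamma\|\eta^{1/2}+\eta^2).
\end{equation}

To prove (i), take $\Delta=M(e)-M(\eps)$ and $\Gamma=V(e)-V(\eps)\prec\eta$. By \eqref{pe},
\[
p_e(t)-p_\eps(t)=\int_{\cR(V(e))}(f_e-f_\eps)+\Big(\int_{\cR(V(e))}-\int_{\cR(V(\eps))}\Big)f_\eps+\Op(\eta^{9/8}).
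\]
The first term is $\mu(t)\tr\Delta_{11}+\Op(\eta^{9/8})$, by \eqref{dens} and \eqref{one}. In the second, the regions differ by a set of volume $\Op(\eta)$, and $f_\eps-\phi\prec\eta^{3/8}$. By \eqref{two}, this term is $-\mu(t)\tr\Gamma+\Op(\eta^{11/8})$. The two traces differ by $\Op(\eta^{3/2})$ according to \eqref{VM}, and (i) follows.

To prove (ii), use \eqref{pe}, the first part of \eqref{dens}, \eqref{one}, and \eqref{two} with $V=I$. This gives
\[
p_\eps(t)=\int_{\cR(I)}\phi+\mu(t)\tr\{M_{11}(\eps)-V(\eps)\}+\Op(\zeta).
\]
The trace is $\Op(\eta)$. The integral is $\bar G_0(t)+\Op(\eta)$, since $\Theta_I(x)-|\bar x|^2\prec\eta$ on the ball.

Finally, by Step 4, $\hat V(s\circ e)-I\prec\eta^{1/2}$ outside a set of signs of negligible probability. There $\tilde T=A$, so the lemma also holds for $\tilde T$.
\end{proof}

We record two further facts. By \eqref{Vhat} and Step 2,
\begin{equation}\label{Veps}
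\hat V(\eps)=\sum_i\eps_i^2u_iu_i'+\Op(\eta)=I+\Op(\eta^{1/2}).
\end{equation}
Also, if $R^2\eta_0\le1/4$, then every $e=y+Zb\in\cE(y)$ satisfies
\begin{equation}\label{radius}
|b|\le2|Z'y|+2R\Big(\sum_i|z_i|^2y_i^2\Big)^{1/2}.
\end{equation}
Indeed, $|b|\le|Z'y|+|Z'e|$ and $|Z'e|\le R(\sum_i|z_i|^2y_i^2)^{1/2}+R\eta_0^{1/2}|b|$.

Let $\psi_0(Y)=1\{p_Y(\Theta(Y))\le\alpha\}$. This is the sign-change test that knows the nuisance coefficients to be zero.

\begin{lem}
We have $E_0(\psi_0\mid|Y_1|,\dots,|Y_N|)-\alpha\prec\eta^{9/8}$. Moreover, let $\psi$ be an ordinary wild bootstrap test, or $\psi^*$ with $\delta=\alpha\eta^2$, based on the same statistic as $\psi_0$. Then $E|\psi-\psi_0|\prec\eta^{9/8}$ under each of $P_0$, $P_{\lambda,\omega}$ and $P_{\rm het}$.
\end{lem}

\begin{proof}
Let $Y=\eps$ and $p^0=p_\eps(\Theta(\eps))$. Given the absolute values of the errors, $p_\eps$ is the left-continuous survival function of $\Theta(\eps)$. So the conditional probability of $\{p^0\le\alpha'\}$ is at most $\alpha'$, and falls short of $\alpha'$ by at most the jump of $p_\eps$ at the corresponding quantile. For $\alpha'$ near $\alpha$, that quantile typically lies in the interior of $\mathcal I$, by Lemma 1(ii). By Lemma 1(iii), the conditional probability is therefore $\alpha'+\Op(\eta^{9/8})$. This proves the first claim, and shows that
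\[
P_0(|p^0-\alpha|\le2\eta^{9/8-\iota})=O(\eta^{9/8-\iota})
\]
for small $\iota>0$.

The vectors $e$ used by $\psi$ typically belong to $\mathcal N$. For residuals, this holds because typically $|X'\eps|\le\ell$. For $\cE(\eps)$, it follows from \eqref{radius} and $R=O(\ell^{1/2})$, with all $v_i=1$. If $\Theta(\eps)\in\mathcal I$, Lemma 1(i) shows that typically $\psi=\psi_0$ unless $|p^0-\alpha|\le2\eta^{9/8-\iota}$. If $\Theta(\eps)\notin\mathcal I$, the tests typically agree, by monotonicity of $p_e$ and Lemma 1 at the endpoints of $\mathcal I$.

This proves the second claim under $P_0$. The densities of $P_{\lambda,\omega}$ and $P_{\rm het}$ with respect to $P_0$ have bounded moments of each fixed order for small $\eta$. H\"older's inequality transfers the claim to these distributions.
\end{proof}

\begin{lem}
Let $\psi_1=1\{p_{r(Y)}(\Theta(Y))\le\alpha\}$. For $\Theta=A$ or $\tilde T$ and every $\omega$,
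\[
E_{\lambda,\omega}\psi_1=\Pi(\lambda)-K(\lambda)/\nu^*+\Op(\eta^{9/8}).
\]
For $\Theta=T$, we have $\bar E_\lambda\psi_1=\Pi(\lambda)-K(\lambda)/\nu_W+\Op(\eta^{9/8})$.
\end{lem}

\begin{proof}
The residual vector $r$ is independent of $S$, and its distribution does not depend on $(\lambda,\omega)$. Let $c(r)=\inf\{t:p_r(t)\le\alpha\}$. By Lemma 1, $c(r)-c\prec\eta^{3/4}$. Put $\hat\omega=S/|S|$. Outside an event of negligible probability, $\psi_1$ rejects if and only if $|S|^2>cD$, where
\[
D=\frac{c(r)}{c\;\hat\omega'\cL(\hat V)^{-1}\hat\omega}.
\]
For $\tilde T$, we use the map $\cL$ of $A$, which is justified by \eqref{Veps}.

Under the averaged alternative, $|S|^2\sim\chi^2_q(\lambda)$, $\hat\omega$ and $r$ are independent, and $\hat\omega$ is uniform. So the average power is $E\bar G_\lambda(cD)$ up to a negligible term, and the distribution of $D$ does not depend on $\lambda$. For $A$ and $\tilde T$, the variable $D$ depends only on $r$, and the same formula gives the power at each $\omega$.

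To find the moments of $D$, we may take $r=r(\eps)$ and $\hat\omega$ independent of $\eps$. By \eqref{Veps},
\[
D-1=\sum_ia_i(\eps_i^2-1)+\Op(\eta^{3/4})\prec\eta^{1/2},\qquad a_i=\hat\omega'\cL(u_iu_i')\hat\omega .
\]
Replace $D$ by one on the event $|D-1|>1/2$, which has negligible probability, and put $m_j=E(D-1)^j$. Then $m_2=2\sum_iEa_i^2+\Op(\eta^{5/4})$. For $A$ and $\tilde T$, $a_i=h_i/q$, so $\sum_iEa_i^2=1/\nu^*$. For $T$,
\[
\sum_iEa_i^2=\sum_iE(\hat\omega'u_i)^4=\frac{3\sum_ih_i^2}{q(q+2)}=\frac1{\nu_W}.
\]

Taylor's formula gives, also for $\lambda=0$,
\[
E\bar G_\lambda(cD)=\Pi(\lambda)-cg_\lambda(c)m_1-\tfrac12c^2g_\lambda'(c)m_2+O(E|D-1|^3),
\]
where the prime denotes differentiation in the argument. The remainder is $\Op(\eta^{3/2})$. At $\lambda=0$, the left side is $\alpha+\Op(\eta^{9/8})$ by Lemma 2. We use this to eliminate $m_1$:
\[
E\bar G_\lambda(cD)=\Pi(\lambda)-\tfrac12c^2m_2\Big\{g_\lambda'(c)-g_\lambda(c)\frac{g_0'(c)}{g_0(c)}\Big\}+\Op(\eta^{9/8}).
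\]
Write $g_\lambda$ as the Poisson$(\lambda/2)$ mixture of the $\chi^2_{q+2j}$ densities. The logarithmic derivative of the $j$-th density at $c$ exceeds that of $g_0$ by $j/c$. The expression in braces therefore equals $\lambda/(2c)$ times the $\chi^2_{q+2}(\lambda)$ density at $c$, and that density is $\Pi'(\lambda)$. The power is thus $\Pi(\lambda)-K(\lambda)m_2/2+\Op(\eta^{9/8})$, as claimed.

For an F test, the size is exact and $D=\{1+O(1/\nu)\}\chi^2_\nu/\nu$, so the same calculation gives \eqref{F}.
\end{proof}

\subsection{Proof of Theorem 1}

With respect to $P_0$, the averaged alternative has density $\Lambda(|S|^2)$. The function $\Lambda$ is smooth, with a strictly positive derivative. With $J=\sum_ih_iY_i^2$, the density of $P_{\rm het}$ is
\begin{equation}\label{L}
L=\prod_i(1-\tau h_i)^{1/2}\,e^{\tau J/2}.
\end{equation}
Put $\Xi=\Lambda(|S|^2)-\Lambda(c)L$, and let $\psi_0$ be based on $A$. For every test $\psi$,
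\begin{align*}
\bar E_\lambda\psi-\Lambda(c)E_{\rm het}\psi&=E_0(\Xi\psi)\le E_0\Xi_+\\
&=\bar E_\lambda\psi_0-\Lambda(c)E_{\rm het}\psi_0+E_0\big[|\Xi|;\ \psi_0\ne1\{\Xi>0\}\big].
\end{align*}
By Lemmas 2 and 3, $\bar E_\lambda\psi_0=\Pi(\lambda)-K(\lambda)/\nu^*+\Op(\eta^{9/8})$. Since $L$ depends only on the $|Y_i|$ and has a bounded second moment, the first part of Lemma 2 gives
\begin{equation}\label{size}
E_{\rm het}\psi_0=\alpha+\Op(\eta^{9/8}).
\end{equation}

It remains to bound the last expectation. Let $\hat c=c\,\tr\hat V/q$, so that $\hat c-c\prec\eta^{1/2}$. By \eqref{Veps}, \eqref{L} and the choice of $\tau$,
\[
\log L=\frac\tau2(J-q)+O(\eta)=\frac{\Lambda'(c)}{\Lambda(c)}(\hat c-c)+\Op(\eta).
\]
Consequently, $\Lambda(c)L=\Lambda(\hat c+\Op(\eta))$.

On the other hand, Lemma 1(ii) shows that typically $\psi_0=1\{A>c\}$ unless $A-c=\Op(\eta^{3/4})$. Also, $A>c$ means $|S|^2>\hat c$. On a typical event, $\psi_0$ and $1\{\Xi>0\}$ can therefore differ only if $\big||S|^2-\hat c\big|\le\eta^{3/4-\iota}$, and in that case $|\Xi|\le C\eta^{3/4-\iota}$. This case has probability $O(\eta^{3/4-\iota})$, because $|S|^2$ is independent of $\hat c$ and has a bounded density near $c$. The atypical event contributes a negligible amount, since $E_0\Xi^2$ is bounded. The last expectation is thus $\Op(\eta^{3/2})$. As $9/8>10/9$, the theorem follows. \qed

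\subsection{Proof of Theorem 2}

\emph{(a)} Under $H_0$, the vector $Y-\eps$ lies in the column space of $Z$, so $\Theta(Y)=\Theta(\eps)$. Condition on the absolute values of the errors. If $\eps\notin\cE(Y)$, then $(\sum_iz_{ij}\eps_i)^2>R^2\sum_iz_{ij}^2\eps_i^2$ for some $j$. By Hoeffding's inequality, this has probability at most $2(k-q)e^{-R^2/2}\le\delta$. If $\eps\in\cE(Y)$, rejection implies $p_\eps(\Theta(\eps))\le\alpha-\delta$, which has probability at most $\alpha-\delta$. The argument applies to every $\delta\in(0,\alpha)$, and also to $\Theta=|S|^2$.

\emph{(b)} By invariance, assume $Y=\eps+U\theta$ with $\theta$ bounded. By passing to subsequences, assume that $V_\sigma$ converges to a positive definite matrix $V_\infty$. The moment condition and $\eta\to0$ imply that $U'\eps$ is asymptotically $N(0,V_\infty)$, and that
\[
\sum_i\eps_i^2u_iu_i'\overset P\to V_\infty,\qquad\max_ih_i\eps_i^2\overset P\to0,\qquad\sum_i|x_i|^2\eps_i^2=O_P(1).
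\]
By \eqref{radius}, each $e\in\cE(Y)$ equals $\eps+Xb$ with $|b|=O_P(R)$ uniformly. Hence $\sum_i|x_i|^2(e_i-\eps_i)^2\le\eta|b|^2=o_P(1)$, and the three displayed statements hold uniformly with $e$ in place of $\eps$. By Lindeberg's theorem, the conditional distribution of $U'(s\circ e)$ converges in probability to $N(0,V_\infty)$, uniformly in $e$.

For any $y$, we have $\sum_ih_i\{r_i(y)-y_i\}^2\le\eta|X'y|^2$. Applying this to $y=\eps$ and $y=s\circ e$ shows that $\hat V(Y)=\hat V(\eps)$ and $\hat V(s\circ e)$ both converge to $V_\infty$. So, for $A$ and $T$, the functions $p_e$ converge in probability, uniformly in $e$ and $t$, to the continuous survival function of the null limit of $\Theta(Y)$. The same holds for $\tilde T$, since $\tilde T=T\{1+O(\eta^{1/4})\}$ for all data. For $T$ and $\tilde T$, that limit is $\chi^2_q$. Both claims follow, because $\delta\to0$ and every subsequential limit distribution of $T(Y)$ is continuous.

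\emph{(c)} By Lemma 2, the powers of $\psi^*$ and $\psi_1$ differ by $\Op(\eta^{9/8})$. Now apply Lemma 3. \qed

\subsection{Proof of Theorem 3}

The argument for \eqref{size} applies to each of the three statistics. Together with Lemma 2, it gives the statements about the level. By Lemma 2, the power of $\psi$ differs from that of $\psi_1$ by $\Op(\eta^{9/8})$, and Lemma 3 completes the proof. \qed

\subsection{Proof of Theorem 4}

For the F test, $|S|^2/q-|r|^2/(N-k)$ is asymptotically normal, with mean $\lambda/q$ and variance $\{2+o(1)\}/\{q(1-\rho_0)\}$. This gives its limiting power.

\emph{Step 1: The bound.}
Under $P_0$, let $G_1=(|S|^2-q)/\sqrt{2q}$ and $G_2=(J-q)/\sqrt{2q}$. These are centered Gaussian quadratic forms whose matrices have norm $O(q^{-1/2})$. They are therefore jointly asymptotically normal, with variances $1$ and $\rho$ and covariance $\rho$. The local limit theorem for the central and noncentral chi-square densities, and \eqref{L} with $\tau=\vartheta\sqrt{2/q}$, give
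\[
\log\Lambda(|S|^2)=\vartheta G_1-\vartheta^2/2+o_P(1),\qquad\log L=\vartheta G_2-\vartheta^2\rho/2+o_P(1).
\]
Both likelihood ratios have limits of mean one, so they are uniformly integrable. For each $t>0$, a level $\alpha$ test satisfies $\bar E_\lambda\psi\le t\alpha+E_0\{\Lambda(|S|^2)-tL\}_+$. Pass to the limit and minimize over $t$. The result is the Neyman--Pearson power for two Gaussian shifts at distance $\vartheta\sqrt{1-\rho}$, since $G_1-G_2$ has limiting variance $1-\rho$. This is the stated bound.

\emph{Step 2: Attainment.}
The level follows from the proof of Theorem 2(a). Put
\[
\Omega(y)=(2q)^{-1/2}\sum_{i\ne j}(u_i'u_j)y_iy_j,
\]
so that $\Omega(Y)=G_1-G_2$, and let $Y=\eps\sim P_0$. Given two independent sign vectors $s$ and $\tilde s$, the Gaussian quadratic forms $\Omega(s\circ\eps)$ and $\Omega(\tilde s\circ\eps)$ have covariance
\[
q^{-1}\sum_{i\ne j}(u_i'u_j)^2s_is_j\tilde s_i\tilde s_j ,
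\]
whose mean square is at most $2/q$. They are thus asymptotically independent $N(0,1-\rho)$. By the criterion of Hoeffding (1952), which is a second moment calculation, the conditional distribution of $\Omega(s\circ\eps)$ given $\eps$ converges in probability to $N(0,1-\rho)$.

We have $R^2=O(\log q)$ and $R^2\eta_0\to0$. By \eqref{radius}, $|b|=O_P(R)$ uniformly over $e=\eps+Zb\in\cE(\eps)$. Moreover,
\[
\big||U'(s\circ e)|^2-|U'(s\circ\eps)|^2\big|\le2|b|\,|Z'\diag(s)UU'(s\circ\eps)|+|b|^2=o_P(\sqrt q),
\]
because the vector multiplying $2|b|$ has mean squared norm at most $k-q$. Since $J$ is unchanged by sign changes, it follows that
\[
\sup_{e\in\cE(Y)}p_e(|S|^2)=1-\Phi\big(\Omega(Y)/\sqrt{1-\rho}\big)+o_P(1).
\]
By contiguity, this also holds under the averaged alternative. There, Le Cam's third lemma shows that $\Omega(Y)$ is asymptotically $N(\vartheta(1-\rho),1-\rho)$. The average power therefore tends to $\Phi(\vartheta\sqrt{1-\rho}-z_\alpha)$. \qed

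\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Akritas, M. and Papadatos, N. (2004). Heteroscedastic one-way ANOVA and lack-of-fit tests. \emph{Journal of the American Statistical Association}, 99:368--382.

Albers, W., Bickel, P., and van Zwet, W. (1976). Asymptotic expansions for the power of distribution free tests in the one-sample problem. \emph{The Annals of Statistics}, 4:108--156.

Anatolyev, S. and S{\o}lvsten, M. (2023). Testing many restrictions under heteroskedasticity. \emph{Journal of Econometrics}, 236:105473.

Atiqullah, M. (1962). The estimation of residual variance in quadratically balanced least-squares problems and the robustness of the F-test. \emph{Biometrika}, 49:83--91.

Bell, R. and McCaffrey, D. (2002). Bias reduction in standard errors for linear regression with multi-stage samples. \emph{Survey Methodology}, 28:169--181.

Berger, R. and Boos, D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association}, 89:1012--1016.

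Box, G. and Watson, G. (1962). Robustness to non-normality of regression tests. \emph{Biometrika}, 49:93--106.

Brown, M. and Forsythe, A. (1974). The small sample behavior of some statistics which test the equality of several means. \emph{Technometrics}, 16:129--132.

Brunner, E., Dette, H., and Munk, A. (1997). Box-type approximations in nonparametric factorial designs. \emph{Journal of the American Statistical Association}, 92:1494--1502.

Davidson, R. and Flachaire, E. (2008). The wild bootstrap, tamed at last. \emph{Journal of Econometrics}, 146:162--169.

Djogbenou, A., MacKinnon, J., and Nielsen, M. (2019). Asymptotic theory and wild bootstrap inference with clustered errors. \emph{Journal of Econometrics}, 212:393--412.

Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters: A general approach to finite-sample inference and nonstandard asymptotics. \emph{Journal of Econometrics}, 133:443--477.

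Elliott, G., M\"uller, U., and Watson, M. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. \emph{Econometrica}, 83:771--811.

Gafarov, B. and Ura, T. (2026). Refined cluster robust inference. arXiv:2603.24786.

Hodges, J. and Lehmann, E. (1970). Deficiency. \emph{The Annals of Mathematical Statistics}, 41:783--801.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{The Annals of Mathematical Statistics}, 23:169--192.

Kauermann, G. and Carroll, R. (2001). A note on the efficiency of sandwich covariance matrix estimation. \emph{Journal of the American Statistical Association}, 96:1387--1396.

Klartag, B. and Sodin, S. (2012). Variations on the Berry--Esseen theorem. \emph{Theory of Probability and Its Applications}, 56:403--419.

Lehmann, E. and Stein, C. (1948). Most powerful tests of composite hypotheses. I. Normal distributions. \emph{The Annals of Mathematical Statistics}, 19:495--516.

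Lehmann, E. and Stein, C. (1949). On the theory of some non-parametric hypotheses. \emph{The Annals of Mathematical Statistics}, 20:28--45.

Pfanzagl, J. (1974). On the Behrens--Fisher problem. \emph{Biometrika}, 61:39--47.

P\"otscher, B. and Preinerstorfer, D. (2023). How reliable are bootstrap-based heteroskedasticity robust tests? \emph{Econometric Theory}, 39:789--847.

Rothenberg, T. (1988). Approximate power functions for some robust tests of regression coefficients. \emph{Econometrica}, 56:997--1019.

Welch, B. (1951). On the comparison of several mean values: An alternative approach. \emph{Biometrika}, 38:330--336.

White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. \emph{Econometrica}, 48:817--838.

Xia, L., Feng, O., Feng, Y., Xu, M., and Samworth, R. (2026). Is the regression F-test doubly robust? arXiv:2609.39905.

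Zimmermann, G., Pauly, M., and Bathke, A. (2017). Small-sample performance and underlying assumptions of a bootstrap-based inference method for a general analysis of covariance model with possibly heteroskedastic and nonnormal errors. arXiv:1709.08031.

\endgroup
\end{document}
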